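# A Short Proof of the Hessian Eigenvalue Law for Linear Teacher-Student Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The speed at which a student network settles into an optimal point is set by the non-zero eigenvalues of the Hessian of its loss. For large two-layer linear networks, Couto, Mourão, Figueiredo and Ribeiro showed that these eigenvalues follow the convolution of a scaled chi-square law with a Marchenko-Pastur law. We give a short proof of this theorem that quotes no result from random matrix theory. After a known reduction to a Gram matrix, we follow a single diagonal entry of the resolvent. Deleting a row and a column gives an inequality $e_k\le q\,e_{k+1}$, with $q<1$, between errors that are at most one, so the errors vanish. This replaces the concentration, rank-one perturbation, truncation and root selection steps of the shortest earlier route that we know. We also give a short proof of the same authors' rank formula for quadratic networks.

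## 1 Introduction

There are few neural networks whose Hessian spectrum is known exactly. One of them is the linear network studied by Couto et al. (2025). Their theorem has an algebraic part, which expresses the eigenvalues through the weights, and a probabilistic part, which finds their distribution. Most of the difficulty lies in the second part, for which they cite the Marchenko-Pastur theorem. Here we prove both parts.

We keep their two assumptions:

1. The data are labelled by a *teacher* network with the same architecture as the *student*.
2. The Hessian is evaluated at the optimal point where the two networks have equal weights.

In this setting we ask two questions:

- How little is needed for a complete proof of the eigenvalue law?
- Can the Hessian rank be found without computing any entry of the Hessian?

**Related work.** In 2025, Couto et al. computed the three blocks of the Hessian, diagonalized the two diagonal blocks, and assembled eigenvectors from a singular value decomposition. They took the limiting law of one block from Götze and Tikhomirov (2004).

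A shorter treatment of the algebraic part is already known. Singh et al. (2021) factorized the outer product Hessian of a linear network and gave its eigenvalues in closed form. Zhao et al. (2024) wrote out the resulting Gram matrix for one hidden layer, and Singh et al. (2026) used it to express eigenvalues as sums of squared singular values. Our Equation (3) is the single-output case of this argument, and we claim no novelty for it.

Our contribution is to the probabilistic part, which goes back to Marchenko and Pastur (1967). The shortest earlier proof that we know is that of Yaskov (2016), with which we compare ours in Section 3.2. For Gaussian weights one may instead reduce the matrix to bidiagonal form (Dumitriu and Edelman, 2002) and study the spectral measure of the limiting Jacobi matrix (Duy, 2016). Our recursion is a close relative of the continued fraction of that matrix, but it needs neither the reduction nor normality.

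Finally, our individual tools are classical. The Schur formula for a diagonal resolvent entry, and the separation of a quadratic form into diagonal and off-diagonal terms, are standard (Bai and Silverstein, 2010; Benaych-Georges and Knowles, 2016). Equations of the form (8) appear, for example, in Lu and Murayama (2014). Resolvents with a real parameter are used by Girko (2001), and a contraction argument for resolvent recursions on trees by Bordenave and Lelarge (2010). What we have not seen before is their combination in Appendix A.2, where the entry is compared directly with its limit and the matrix is allowed to keep shrinking.

**Paper structure.** We fix the model in the next subsection and recall the Hessian equations in Section 2. Section 3 states the theorem, proves its algebraic part and explains the rest of the argument. Section 4 treats the quadratic network, and Section 5 concludes. The remaining proofs are given in full in Appendices A and B.

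### 1.1 Teacher-Student Setup

Each network has $N_i$ inputs, $N_h$ hidden neurons, no biases, and the scalar output
$$y=W_2\,g(W_1x).$$
Here $W_1$ is an $N_h\times N_i$ matrix, $W_2$ is a row vector of length $N_h$, and $g$ acts entrywise. The input $x$ is a standard normal vector.

Let $\xi$ be a fixed real random variable with mean zero and variance one. A *random teacher* has independent weights, distributed as $\xi/\sqrt{N_i}$ in $W_1$ and as $\xi/\sqrt{N_h}$ in $W_2$. The theorem of Couto et al. concerns the *Gaussian teacher*, for which $\xi$ is standard normal.

**Notation.** The vector $\theta$ collects all $D=(N_i+1)N_h$ weights, and a star marks the teacher. We drop the star on the weights when working at $\theta=\theta^\star$. We write $a_+=\max(a,0)$ and denote convolution by $*$. The Kolmogorov distance $d_K$ between two laws is the supremum distance between their distribution functions.

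## 2 Hessian and Learning Equations

The loss is the generalization error $\mathcal L(\theta)=\frac12\mathbb E_x(y-y^\star)^2$. The residual $y-y^\star$ vanishes at $\theta^\star$, so the Hessian there is
$$H=\mathbb E_x\left[\nabla_\theta y\,(\nabla_\theta y)^T\right].\tag{1}$$
Under the linearized gradient flow, the contribution to the loss of an eigendirection with eigenvalue $\lambda$ is proportional to $\lambda e^{-2\lambda\tau}$ at time $\tau$. This is why the non-zero eigenvalues are the ones of interest.

We use one matrix identity throughout. For matrices $P$ and $Q$ of sizes $p\times q$ and $q\times p$, Sylvester's identity states that
$$\det(I_p+PQ)=\det(I_q+QP).\tag{2}$$
Replacing $P$ by $tP$ shows that $PQ$ and $QP$ have the same non-zero eigenvalues, with multiplicities.

## 3 The Linear Network

Let $g$ be the identity. Then $y=\beta^Tx$ with $\beta=(W_2W_1)^T$. If $J$ is the $N_i\times D$ Jacobian of $\beta$, then $\nabla_\theta y=J^Tx$, and Equation (1) gives $H=J^TJ$.

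For any $z\in\mathbb R^{N_i}$, the vector $J^Tz$ is the gradient of $W_2W_1z$ with respect to $(W_1,W_2)$, namely $\big(W_2^Tz^T,\,(W_1z)^T\big)$. Its squared norm is $\|W_2\|^2\|z\|^2+\|W_1z\|^2$. Therefore
$$H=J^TJ,\qquad JJ^T=\|W_2\|^2I+W_1^TW_1.\tag{3}$$

### 3.1 Eigenvalues of the Hessian at the Optimal Point

Let $s_1,\dots,s_{N_i}$ be the eigenvalues of $W_1^TW_1$. By Equation (2), they are the non-zero eigenvalues of the Hessian block $W_1W_1^T$, padded with zeros. For $c>0$, put $x_\pm=(1\pm\sqrt c)^2$ and
$$\mu_c=(1-c)_+\,\delta_0+\frac{\sqrt{(x_+-x)(x-x_-)}}{2\pi x}\,\mathbf 1_{[x_-,x_+]}(x)\,dx.\tag{4}$$
The continuous part has mass $\min(1,c)$. Normalized to mass one, it is the scaled Marchenko-Pastur law $\mathrm{MP}_c$. This is the density in Appendix A of Couto et al. with scale parameter one, the value required by $\mathbb E\operatorname{Tr}W_1^TW_1=N_h$.

**Theorem.**

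**(i)** *For every teacher, the spectrum of $H$ consists of $D-N_i$ zeros and the numbers*
$$\lambda_j=\|W_2\|^2+s_j,\qquad j=1,\dots,N_i.\tag{5}$$

**(ii)** *Let $N_i\to\infty$ with $N_h/N_i\to c\in(0,\infty)$. For a random teacher and every bounded continuous $f$,*
$$\mathbb E\,\Big|\frac1{N_i}\sum_jf(s_j)-\int f\,d\mu_c\Big|\longrightarrow0.\tag{6}$$

**(iii)** *Let $\rho$ be the law of $\lambda_j$ for a Gaussian teacher and an independent uniform index $j$. Let $\gamma$ be the law of $\chi^2_{N_h}/N_h$, and let $\mathcal C=\gamma*\mathrm{MP}_{N_h/N_i}$. In the same limit, the Kolmogorov distance between $\rho$ and*
$$\gamma*\mu_{N_h/N_i}=\begin{cases}\mathcal C,&N_i\le N_h,\\[4pt]\dfrac{N_i-N_h}{N_i}\,\gamma+\dfrac{N_h}{N_i}\,\mathcal C,&N_i>N_h,\end{cases}\tag{7}$$
*tends to zero.*

Parts (i) and (iii) are the theorem of Couto et al., who leave the mode of convergence unspecified. We use the Kolmogorov distance because weak convergence cannot distinguish $\gamma$ from its limit $\delta_1$. Part (ii) describes a single teacher and assumes only finite variance. Since $\|W_2\|^2\to1$ in probability, it also shows that the weak limit of the spectrum is the same for every $\xi$, as anticipated in their Appendix E.

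Part (i) follows at once from Equations (2) and (3). The eigenvectors come with it: if $W_2\ne0$ and $z$ is an eigenvector of $W_1^TW_1$ for $s_j$, then $J^Tz\neq0$ and $HJ^Tz=J^T(JJ^T)z=\lambda_jJ^Tz$. Parts (ii) and (iii) are proved in Appendix A.

### 3.2 The Argument and Its Comparison with Earlier Proofs

Part (iii) follows from part (ii) by the independence of the two layers, so the work lies in part (ii). For $t>0$, the number $u=\int(1+tx)^{-1}d\mu_c(x)$ solves the pair of equations
$$u=\frac1{1+tcv},\qquad v=\frac1{1+tu}.\tag{8}$$
A diagonal entry of $(I+tW_1^TW_1)^{-1}$ obeys approximately the same two rules: the first when a column of $W_1$ is deleted, and the second when a row is then deleted.

Let $e_k$ be the limiting mean distance of such an entry from $u$, after $k$ rows and $k$ columns have been deleted. The two rules give $e_k\le t^2c\,e_{k+1}$. As every $e_k$ is at most one, $e_0=0$ whenever $t^2c<1$. These values of $t$ suffice to determine the law.

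The shortest complete proof that we can assemble from earlier work is Equation (3) followed by the argument of Yaskov (2016). The two proofs share Equation (3), a rank-one formula, the second moment of an off-diagonal sum, and the transform of $\mu_c$. They differ in the remaining steps.

| Step | Earlier route | This proof |
|---|---|---|
| Fluctuations of the trace | Martingale concentration | Not needed |
| Return from a minor to the full matrix | Rank-one perturbation bound | Not needed |
| Diagonal of the quadratic form | Truncation and the Marcinkiewicz-Zygmund inequality (a variance bound in the Gaussian case) | Ordinary law of large numbers |
| Identification of the limit | Complex resolvent bounds, subsequences and selection of a root | $e_k\le t^2c\,e_{k+1}$ |
| Passage to test functions | Stieltjes continuity theorem | Stone-Weierstrass theorem |

The first step disappears because we bound a mean absolute error, which controls bias and fluctuation together. The second disappears because we never need the minor and the full matrix to have nearly equal resolvent traces.

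The earlier methods do give more in other directions. Yaskov obtains almost sure convergence and allows dependent entries, and Götze and Tikhomirov obtain rates. These refinements are not part of the Hessian theorem, and we do not reprove them.

### 3.3 Number of Effective Parameters

By Equation (5), the Hessian has rank exactly $N_i$ whenever $W_2\ne0$, whatever $W_1$ may be. This equals the number of coordinates of $\beta$, which determines the function computed by the network. The smallest non-zero eigenvalue is at least $\|W_2\|^2$, with equality when $N_i>N_h$.

## 4 The Quadratic Network

Now let $g(z)=z+\epsilon z^2$ with $\epsilon\ne0$. Suppose that $W_1$ has full rank and that no entry of $W_2$ is zero, as holds almost surely for a Gaussian teacher. Then
$$\operatorname{rank}H=\frac{N_i(N_i+3)}2-\frac{\nu(\nu+3)}2,\qquad\nu=(N_i-N_h)_+.\tag{9}$$

Couto et al. obtained this number by counting degrees of freedom. A related count for purely quadratic activations appears in Bocchi et al. (2026). In Appendix B we compute the kernel of $H$ directly. For $N_h\le N_i$ it is parametrized by the antisymmetric $N_h\times N_h$ matrices, a deformation of the familiar rotation symmetry of purely quadratic networks.

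## 5 Conclusion and Future Work

The eigenvalue law of the linear network follows from a determinant identity, one second moment, the law of large numbers and a contraction, together with an elementary integral and standard facts about uniform approximation. The same proof finds the limiting spectrum for all centered weights of finite variance.

For deeper linear networks, the analogue of Equation (3) involves products of the weight matrices. It would be interesting to know whether deleting one neuron at a time gives an equally short contraction there.

## Appendix A. The Linear Teacher-Student Case

### A.1 The equations of the limiting law

We first check that $\mu_c$ is a probability measure satisfying Equation (8). For $0\le A<B$, the substitution $p=A\cos^2\phi+B\sin^2\phi$ gives
$$\frac1{2\pi}\int_A^B\frac{\sqrt{(B-p)(p-A)}}{p}\,dp=\frac1\pi\int_0^{\pi/2}\Big(A+B-p-\frac{AB}p\Big)d\phi=\frac{(\sqrt B-\sqrt A)^2}4.$$
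With $(A,B)=(x_-,x_+)$ this equals $\min(1,c)$, so $\mu_c$ has mass one.

With $(A,B)=(x_-+1/t,\;x_++1/t)$ it equals
$$d:=\int\frac{x}{x+1/t}\,d\mu_c(x)=1-u.$$
The numbers $d$ and $(\sqrt B+\sqrt A)^2/4$ have sum $1+c+1/t$ and product $c$. Hence $d^2-(1+c+1/t)d+c=0$, which rearranges to $(1-u)(1+tu)=tcu$. Setting $v=1/(1+tu)$ gives Equation (8), with $u,v\in[0,1]$.

### A.2 One diagonal entry of the resolvent

Fix $t>0$ with $t^2c<1$, and write $N=N_i$. For an $m\times n$ matrix $X$ with independent entries distributed as $\xi/\sqrt N$, define
$$G_{m,n}=\big[(I+tX^TX)^{-1}\big]_{11}\in[0,1].$$
Permuting the columns of $X$ shows that every diagonal entry has this same law.

**Deleting a column.** Let $n\ge2$. Write $X=(w\;\;Y)$, where $w$ is the first column, and set $R=(I+tYY^T)^{-1}$. The matrix $R$ is independent of $w$ and has its eigenvalues in $[0,1]$. Since $Y^T$ has size $(n-1)\times m$, each $R_{jj}$ has the law of $G_{n-1,m}$. Cramer's rule and Equation (2) give
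$$\frac1{G_{m,n}}=\frac{\det(I+tX^TX)}{\det(I+tY^TY)}=\frac{\det(I+tYY^T+tww^T)}{\det(I+tYY^T)}=1+t\,w^TRw.\tag{10}$$

Suppose that $N\to\infty$ with $m/N\to\alpha\in(0,\infty)$, and let $b\in[0,1]$ be a constant. We split
$$w^TRw-\alpha b=\sum_jw_j^2(R_{jj}-b)+2\sum_{j<l}R_{jl}w_jw_l+b\,(\|w\|^2-\alpha).$$

- By independence, the first term has mean absolute value at most $\frac mN\,\mathbb E|G_{n-1,m}-b|$.
- The products $w_jw_l$, $j<l$, are orthogonal in $L^2$, with second moment $N^{-2}$. Conditioning on $R$, the second term has second moment at most $2N^{-2}\,\mathbb E\operatorname{Tr}R^2\le2m/N^2\to0$.
- The third term tends to zero in $L^1$, by the $L^1$ law of large numbers for independent copies of the integrable variable $\xi^2$.

The function $p\mapsto1/(1+tp)$ is $t$-Lipschitz on $[0,\infty)$. Equation (10) therefore yields
$$\limsup\,\mathbb E\Big|G_{m,n}-\frac1{1+t\alpha b}\Big|\;\le\;t\alpha\,\limsup\,\mathbb E\,|G_{n-1,m}-b|.\tag{11}$$

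**Iterating.** For each fixed integer $k\ge0$, let
$$e_k=\limsup\,\mathbb E\,|G_{N_h-k,\,N_i-k}-u|\le1.$$
Apply (11) with $(\alpha,b)=(c,v)$ and then with $(\alpha,b)=(1,u)$. By Equation (8),
$$e_k\;\le\;tc\,\limsup\,\mathbb E\,|G_{N_i-k-1,\,N_h-k}-v|\;\le\;t^2c\;e_{k+1}.$$
Thus $e_0\le(t^2c)^k$ for every $k$, and so $e_0=0$.

### A.3 The distribution of the positive eigenvalues

**Proof of (ii).** Put $r_t(x)=1/(1+tx)$. The quantity $N_i^{-1}\sum_jr_t(s_j)$ is the average of the diagonal entries of $(I+tW_1^TW_1)^{-1}$. Hence $e_0=0$ and the triangle inequality give (6) for $f=r_t$ whenever $0<t<c^{-1/2}$. It follows that (6) holds on the uniformly closed linear span of these functions and the constant $1$.

This closed span is an algebra, because
$$r_t\,r_{t'}=\frac{t\,r_t-t'\,r_{t'}}{t-t'}\qquad(t\ne t'),$$
and $r_t^2$ is the uniform limit of these products as $t'\to t$. It separates the points of the compact interval $[0,\infty]$. By the Stone-Weierstrass theorem, it contains every continuous function with a finite limit at infinity.

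For a general bounded continuous $f$, take a continuous, compactly supported $\psi$ with $0\le\psi\le1$ and $\psi=1$ on $[0,x_+]$. Equation (6) holds for $f\psi$ and for $1-\psi$. Since $|f-f\psi|\le\|f\|_\infty(1-\psi)$ and $\int(1-\psi)\,d\mu_c=0$, it holds for $f$. ∎

**Proof of (iii).** Let $\bar\mu$ be the law of $s_j$ for a uniform index $j$. The variable $\|W_2\|^2$ has law $\gamma$ and is independent of $W_1$, so Equation (5) gives the exact identity $\rho=\gamma*\bar\mu$. Convolution averages translates of a distribution function, and therefore
$$d_K(\rho,\;\gamma*\mu_{N_h/N_i})\le d_K(\bar\mu,\;\mu_{N_h/N_i}).$$

Both measures on the right converge weakly to $\mu_c$: the first by part (ii), and the second by the explicit formula (4). Both live on $[0,\infty)$ and give mass $(1-N_h/N_i)_+$ to zero, since a Gaussian matrix has full rank almost surely. Their distribution functions thus converge at every point of $[0,\infty]$ to that of $\mu_c$, whose restriction to this interval is continuous. Pointwise convergence of monotone functions to a continuous function on a compact interval is uniform. The right-hand side therefore tends to zero. ∎

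## Appendix B. Counting the Effective Parameters of the Quadratic Network

Let $\Lambda$ be the invertible diagonal matrix whose diagonal is $W_2$, and let $\mathbf 1$ be the vector of ones. The output of the network is
$$y=\beta^Tx+\epsilon\,x^TQx,\qquad\beta=W_1^T\Lambda\mathbf 1,\qquad Q=W_1^T\Lambda W_1.$$
Write $\delta$ for the first variation along a direction $\delta\theta$. Equation (1) reads $\delta\theta^TH\,\delta\theta=\mathbb E_x(\delta y)^2$. A polynomial that vanishes almost everywhere is zero, so $\delta\theta\in\ker H$ exactly when $\delta\beta=0$ and $\delta Q=0$. The rank of $H$ is thus the rank of the linear map $\delta\theta\mapsto(\delta\beta,\delta Q)$.

### B.1 The $N_h\le N_i$ case

Here $W_1$ is surjective and $W_1^T$ is injective. Put $Z=\Lambda\,\delta W_1+\frac12\,\delta\Lambda\,W_1$. The change of variables from $(\delta W_1,\delta\Lambda)$ to $(Z,\delta\Lambda)$ is invertible, and
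$$\delta Q=Z^TW_1+W_1^TZ,\qquad\delta\beta=Z^T\mathbf 1+\tfrac12W_1^T\,\delta\Lambda\,\mathbf 1.$$

Suppose that $\delta Q=0$. If $W_1z=0$, then $W_1^TZz=0$, so $Zz=0$. Hence $Z=KW_1$ for a unique $N_h\times N_h$ matrix $K$. For any $Z$ of this form,
$$\delta Q=W_1^T(K+K^T)W_1,\qquad\delta\beta=W_1^T\big(K^T\mathbf 1+\tfrac12\,\delta\Lambda\,\mathbf 1\big).$$
Both vanish exactly when $K$ is antisymmetric and $\delta\Lambda\,\mathbf 1=2K\mathbf 1$. The last condition determines the diagonal matrix $\delta\Lambda$. So $\ker H$ is isomorphic to the space of antisymmetric matrices, and
$$\operatorname{rank}H=(N_i+1)N_h-\frac{N_h(N_h-1)}2.$$
This is Equation (9) with $\nu=N_i-N_h$.

### B.2 The $N_h>N_i$ case

The pairs $(\delta\beta,\delta Q)$ with $\delta Q$ symmetric form a space of dimension $N_i(N_i+3)/2$, which bounds the rank from above. Choose $N_i$ hidden neurons whose rows in $W_1$ are linearly independent, and vary only their weights. By the previous case, these variations already attain the bound. This is Equation (9) with $\nu=0$. ∎
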